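# How Much Is One More Step of Look-ahead Worth? Exact Horizon Exponents for Rollout under Matérn Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-myopic Bayesian optimization (BO) scores a design by the profit expected over a rolling horizon of $h$ evaluations. Choosing $h$ requires knowing how this profit grows with $h$. We determine the growth for an unexplored $d$-dimensional region with a Matérn prior of smoothness $\nu$, when the incumbent lies $u$ standard deviations above the prior mean and $u\to\infty$. Up to powers of $\log u$, the $h$-step profit is $u^\gamma$ times the greedy profit, where

$$\gamma=\sum_{i=0}^{h-2}\beta^{\lfloor i/d\rfloor},\qquad \beta=\max(1-\nu,0),\qquad 0^0=1 .$$

No policy does better, and rollout attains this exponent with either expected improvement or the knowledge gradient as its base heuristic. For $\nu\ge1$, horizon $d+1$ is necessary and sufficient to match the exponent of perfect information. For $\nu<1$, no fixed horizon is sufficient. A case study shows that the same exponents decide when rollout enters the unexplored region.

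## 1 Introduction

A myopic BO algorithm values a design by the reward of one evaluation. Rollout adds the rewards of several further evaluations, simulated under a greedy base heuristic. Each added step is expensive to compute, so one would like to know what it is worth.

Yue and Al Kontar (2020) express this through a *profit function* $g(h)$, the reward accumulated over horizon $h$. They select $h$ by weighing the increments of $g$ against an error bound for a Matérn surrogate. In their analysis the increments are arbitrary non-negative numbers. The Matérn model, however, determines them. What is the profit function of a Matérn prior, and at which horizon does it stop growing?

We answer this for an unexplored region that has to compete with a good incumbent. The two extremes are known. One evaluation is worth a Gaussian tail integral, and the value of perfect information follows from Pickands' theorem. We find the exponent at every horizon between them, for every dimension and smoothness. To our knowledge it was not known for any $h\ge2$.

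The mechanism is trilateration. A function that beats a high incumbent $u$ at a point $T$ looks like $u$ times the kernel centered at $T$. Each evaluation therefore measures a distance to $T$, and $d$ evaluations locate $T$ to within about $1/u$, up to a reflection. For a smooth kernel this is the width of the peak, and one more evaluation collects the reward. For a rough kernel the peak is narrower, and further rounds of $d$ evaluations are needed at closer range. We prove that the greedy heuristics carry out this search by themselves, and that no adaptive policy is faster.

Sec. 2 sets up the problem. Sec. 3 proves matching upper and lower bounds, and Sec. 4 derives the resulting choice of horizon. Sec. 5 contains the case study and Sec. 6 reviews earlier work. Two kernel estimates are proved in the Appendix.

## 2 Background

### 2.1 Bayesian Optimization

Let $f$ be a centered Gaussian process on $\mathcal X=[0,1]^d$ with Matérn covariance

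$$k(x)\propto |x/\theta|^\nu K_\nu(|x/\theta|),\qquad k(0)=1 .$$

An incumbent of known value $u$ is available outside $\mathcal X$ and carries no information about $f$. A policy chooses $x_1,x_2,\dots\in\mathcal X$ measurably from past data and observes $y_j=f(x_j)$. Write $\mathcal F_j$ for the $\sigma$-algebra of the first $j$ observations, and $\mu_j,s_j$ for the posterior mean and standard deviation. For a standard normal $Z$ and $v\ge0$, put

$$\tau(v)=\mathbb E(Z-v)^+\asymp \frac{e^{-v^2/2}}{1+v^2},\qquad \epsilon=\tau(u).$$

Throughout, $u\to\infty$ with all other parameters fixed, and $\lambda=\log u$. Constants $c,C>0$ do not depend on $u$, the policy or the data. We write $A\asymp B$ for equality up to constant factors, $A\preceq B$ if $A\le\lambda^CB$ for large $u$, and $A\approx B$ if $A\preceq B\preceq A$. A quantity is *negligible* if it is $O(u^{-n})$ for every $n$.

### 2.2 Rollout and Its Profit Function

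The expected improvement (EI) and knowledge gradient (KG) rewards are the increments of

$$Y_j^{\rm EI}=\max_{i\le j}(y_i-u)^+\qquad\text{and}\qquad Y_j^{\rm KG}=\max_{t\in\mathcal X}(\mu_j(t)-u)^+ ,$$

with $Y_0=0$. Both are submartingales, and $Y^{\rm EI}_j\le Y^{\rm KG}_j$. Let $Y$ denote either one. For a discount factor $\alpha\in(0,1]$, the profit of a policy $\pi$ is

$$g^\pi(h)=\sum_{j=1}^h\alpha^{j-1}\,\mathbb E[Y_j-Y_{j-1}].$$

We have $g^\pi(1)=\epsilon$ and $\alpha^{h-1}\mathbb EY_h\le g^\pi(h)\le\mathbb EY_h$. It therefore suffices to estimate $\mathbb EY_h$.

**Definition 1.** A policy is *greedy after its first step* if each $x_j$, $j\ge2$, attains at least half the supremum of $\mathbb E[Y_j-Y_{j-1}\mid\mathcal F_{j-1}]$ over designs.

For such a policy, $g^\pi(h)$ is the rollout acquisition function at $x_1$. The factor one half allows inexact inner optimization.

We may assume that the $x_j$ are distinct. A greedy step never repeats a point, and replacing a repeat by a new point cannot decrease $\mathbb EY_h$. Randomized policies are handled by conditioning on their randomness.

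Finally, define

$$\beta=(1-\nu)^+,\qquad \gamma_m=\sum_{i=0}^{m-1}\beta^{\lfloor i/d\rfloor},\qquad 0^0=1. \tag{1}$$

In particular, $\gamma_m=\min(m,d)$ when $\nu\ge1$.

### 2.3 The Matérn Posterior

The reproducing kernel Hilbert space $\mathcal H$ of $k$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm (Wendland, 2005). Let $k_t=k(\cdot-t)$ and $X_j=\{x_1,\dots,x_j\}$. Let $e_1,e_2,\dots$ be the Gram–Schmidt orthonormalization of $k_{x_1},k_{x_2},\dots$, and let $P_j$ project onto the span of $e_1,\dots,e_j$. Then

$$\mu_j=\sum_{i\le j}z_ie_i,\qquad s_j(t)=\|k_t-P_jk_t\|,$$

where the standardized prediction errors $z_i$ are independent standard normals. The objects $x_j,e_j,s_j$ are determined by $z_1,\dots,z_{j-1}$, and $\mu_j$ is the interpolant of least norm.

Put $U=\sqrt{u^2+\lambda^2}$. Since $\|\mu_j\|^2$ is chi-squared with $j$ degrees of freedom,

$$\epsilon^{-1}\,\mathbb E\big[\|\mu_j\|\,\mathbf 1\{\|\mu_j\|\ge U\}\big]\le Cu^{j+1}e^{-\lambda^2/2}, \tag{2}$$

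which is negligible. By expanding the square and using $\psi(t)\le\|\psi\|$, we also have

$$\|\psi\|\le U,\ \ \psi(t)\ge u\quad\Longrightarrow\quad\|\psi-uk_t\|\le\lambda,\ \ \psi(t)-u\le\frac{\lambda^2}{2u}. \tag{3}$$

**Lemma 1.** Define $\rho$ by $\rho(|x-t|)=\|k_x-k_t\|$. Let $t\in\mathcal X$ and $\Delta=\operatorname{dist}(t,X_j)>0$.

(a) For $0<R\le\sqrt d$, we have $\rho'(R)\ge cR^{-\beta}$ and $\rho(R)\le CR^{1-\beta}$. If $\nu=1$, the second bound has an extra factor $\sqrt{1+|\log R|}$.

(b) We have $c\Delta^\nu\le s_j(t)\le\rho(\Delta)$.

(c) If $\nu<1$, then $|\nabla s_j(t)|\le C\Delta^{-\beta}$, and $|\nabla\psi(t)|\le C\|\psi\|\Delta^{-\beta}$ for every $\psi$ in the range of $P_j$.

The proof is in the Appendix.

## 3 Rollout Performance Guarantees

### 3.1 A Limit on Every Policy

**Theorem 1.** For both rewards and every policy, $g^\pi(h)\preceq\epsilon\,u^{\gamma_{h-1}}$.

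*Proof.* It suffices to bound $\mathbb EY_h^{\rm KG}$. Put $m=h-1$.

**Step 1: reduction to a volume.** Let

$$\Omega=\{z\in\mathbb R^h:\ |z|<U,\ \max_{\mathcal X}\mu_h\ge u\}.$$

On $\Omega$ we have $|z|\ge u$, so the Gaussian density is at most $Cu^2\epsilon$. By (2) and (3), $\mathbb EY_h\le C\lambda^2u\epsilon|\Omega|+\epsilon$.

Define $R_0=U$, $R_j=(U^2-z_1^2-\dots-z_j^2)^{1/2}$ and $\zeta_j=(z_j,R_j)$. Given the earlier coordinates, $\zeta_j$ moves on a half circle of radius $R_{j-1}$, with arc length element $(R_{j-1}/R_j)\,dz_j$. The product of these elements is the measure $\sigma(dz)=(U/R_h)\,dz$. On $\Omega$ we have $R_h\le\lambda$, so $|\Omega|\le(\lambda/u)\sigma(\Omega)$. It remains to prove $\sigma(\Omega)\preceq u^{\gamma_m}$.

A circle meets a disc of radius $b$ in length at most $2\pi b$. The condition $R_h\le\lambda$ leaves length at most $\pi\lambda$ for $\zeta_h$. Integrating from the last coordinate to the first gives the following rule.

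> **(F)** Suppose that, on a subset of $\Omega$, each $\zeta_j$ with $j\le m$ lies in one of at most $h$ discs of radius $b_j$ determined by $z_1,\dots,z_{j-1}$. Then the subset has outer $\sigma$-measure $\preceq\prod_{j\le m}b_j$.

**Step 2: witnesses.** Call $t\in\mathcal X$ a *witness* of $z\in\Omega$ if $\mu_h(t)\ge u$. In $\mathcal H\oplus\mathbb R$, the vector $(\mu_h,R_h)$ has norm $U$. As in (3), it lies within $\lambda$ of $(uk_t,0)$.

The map $w\mapsto(\langle w,e_j\rangle,\|w-P_jw\|)$ is 1-Lipschitz from $\mathcal H\oplus\mathbb R$ to $\mathbb R^2$. It sends these two vectors to $\zeta_j$ and to $\Phi_j(t):=u\,(e_j(t),s_j(t))$. Hence, for a witness $t$ and any $t'\in\mathcal X$,

$$|\zeta_j-\Phi_j(t)|\le\lambda,\qquad|\Phi_j(t)-\Phi_j(t')|\le u\,\rho(|t-t'|). \tag{4}$$

The function $\Phi_j$ is determined by $z_1,\dots,z_{j-1}$.

**Step 3: the case $\nu\ge1$.** Rule (F) with $b_j=U$ gives $\sigma(\Omega)\preceq u^m$. By Lemma 1(a), $\mathcal X$ is covered by $\preceq u^d$ balls of $\rho$-radius $1/u$. By (4) and (F), the vectors $z$ with a witness in a given ball have measure $\preceq1$. Thus $\sigma(\Omega)\preceq u^{\min(m,d)}$.

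**Step 4: the case $\nu<1$.** Put $\delta=u^{-1/\nu}$. For a witness $t$, let $D_j$ be the largest power of two not exceeding $\max(1,\operatorname{dist}(t,X_j)/\delta)$. Then $D_1\ge\dots\ge D_m$ and $D_j^\nu\le Cu$. There are $\preceq1$ such sequences. Fix one, and let $\Omega_D$ be the set of $z\in\Omega$ having a witness with that sequence.

Write $m=qd+r$ with $0\le r<d$. Set $\Pi_0=1$ and $\Pi_p=\prod_{j=m-pd+1}^mD_j$ for $1\le p\le q$. We bound $\sigma(\Omega_D)$ in $q+1$ ways.

First, $t$ is within $2\delta D_j$ of a point of $X_j$. By (4), $\zeta_j$ is within $\lambda+CD_j^\nu$ of one of $\Phi_j(x_1),\dots,\Phi_j(x_j)$. Rule (F) gives

$$\sigma(\Omega_D)\preceq\prod_{j\le m}D_j^\nu\preceq u^r\,\Pi_q^\nu. \tag{5}$$

For the other bounds, we claim that every $t'\in\mathcal X$ satisfies

$$|\Phi_j(t)-\Phi_j(t')|\le C\big(1+wD_j^{-\beta}\big),\qquad w=|t-t'|/\delta. \tag{6}$$

If $D_j\ge2$ and $w\le D_j/2$, integrate Lemma 1(c) along the segment from $t$ to $t'$ and use $u\delta^{1-\beta}=1$. Otherwise (4) gives the bound $Cw^\nu$. This implies (6), since $w^\nu\le1+w$ covers $D_j=1$, and $w^\nu\le2wD_j^{-\beta}$ when $w>D_j/2$.

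Now fix $1\le p\le q$. Let $J=\{m-pd+1,\dots,m-(p-1)d\}$ and $D_*=D_{\min J}$. Cover $\mathcal X$ by at most $C(\delta D_*^\beta)^{-d}$ balls of radius $\delta D_*^\beta$ with centers in $\mathcal X$. Suppose the witness lies in the ball centered at $t'$. By (4) and (6), the distance from $\zeta_j$ to $\Phi_j(t')$ is $\preceq1$ for $j<\min J$, and $\preceq(D_*/D_j)^\beta$ for $j\in J$. For $j>\max J$, use the discs that gave (5). Applying (F) and summing over the balls,

$$\sigma(\Omega_D)\preceq\delta^{-d}\,(\Pi_p/\Pi_{p-1})^{-\beta}\,\Pi_{p-1}^\nu=u^{d/\nu}\,\Pi_{p-1}\Pi_p^{-\beta}. \tag{7}$$

Take the geometric mean of these bounds, with weight $\nu\beta^{p-1}$ on the $p$-th instance of (7) and weight $\beta^q$ on (5). The weights sum to one, and every $\Pi_p$ cancels. What remains is $u$ to the power $d(1-\beta^q)/\nu+r\beta^q=\gamma_m$. ∎

### 3.2 Locating an Improvement

The points at which an improvement is still plausible after $j$ evaluations form the set

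$$\mathcal C_j=\{t\in\mathcal X:\ \text{some }\psi\text{ with }\|\psi\|\le U\text{ interpolates }y_1,\dots,y_j\text{ and has }\psi(t)\ge u\}.$$

The next lemma says that each evaluation measures a distance to this set.

**Lemma 2.** Let $t,t'\in\mathcal C_j$ and $i\le j$. Put $R=|t-x_i|$ and $R'=|t'-x_i|$. Then

$$|R-R'|\le C(\lambda/u)\max(R,R')^\beta.$$

*Proof.* Take $\psi$ as in the definition of $\mathcal C_j$ for $t$. Put $w=\psi-uk_t$ and $b=u\rho(R)$. Then $y_i=u-b^2/(2u)+w(x_i)$. By (3),

$$|w(x_i)|\le|w(t)|+\|w\|\rho(R)\le\frac{\lambda^2}{2u}+\frac{\lambda b}{u}.$$

Hence $|b^2-2u(u-y_i)|\le\lambda^2+2\lambda b$. The same holds for $b'=u\rho(R')$, so

$$|b-b'|(b+b')\le2\lambda^2+2\lambda(b+b').$$

This gives $|b-b'|\le3\lambda$ when $b+b'\ge2\lambda$, and that bound is trivial otherwise. Now use the lower bound on $\rho'$ in Lemma 1(a). ∎

Group the evaluations into rounds of $d$. Round $q\ge0$ works at scale $\ell_q$, where

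$$\ell_0=1,\qquad\ell_{q+1}=\ell_q^\beta/u,\qquad\text{so that}\quad\ell_q/\ell_{q+1}=u^{\beta^q}.$$

When $\nu\ge1$ we use only round $0$. By Lemma 1(b),

$$s_j(t)\le\lambda/u\quad\Longrightarrow\quad\operatorname{dist}(t,X_j)\le\delta':=C(\lambda/u)^{1/\nu}. \tag{8}$$

In every round used, both $\ell_{q+1}$ and $\delta'$ are smaller than $\ell_q$ by a positive power of $u$.

For the rest of this section, write $j=qd+r$ with $1\le r\le d$. Let $a_i=x_{qd+i}$ denote the points of the current round.

**Definition 2.** A point $t\in\mathcal C_j$ is *well placed* at step $j$, with exponent $A$, if

$$\operatorname{dist}(t,X_j)\ge\lambda^{-A}\ell_q,\qquad\max_{i\le r}|t-a_i|\le\lambda^A\ell_q,\qquad\operatorname{vol}_r\operatorname{conv}(a_1,\dots,a_r,t)\ge\lambda^{-A}\ell_q^r. \tag{9}$$

Take $a_1$ as the origin. Decompose $t=(t^\parallel,t^\perp)\in\mathbb R^{r-1}\times\mathbb R^{d-r+1}$ along and orthogonally to the span of $a_2,\dots,a_r$.

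**Lemma 3.** Suppose $t_*$ is well placed at step $j$. With constants depending on $A$, we have $\max\mu_j<u$ and $|t_*^\perp|\approx\ell_q$, and every $t\in\mathcal C_j$ satisfies

$$\operatorname{dist}(t,X_j)\succeq\ell_q,\qquad\max_{i\le r}|t-a_i|\preceq\ell_q, \tag{10}$$

$$|t^\parallel-t_*^\parallel|\preceq\ell_{q+1},\qquad\big||t^\perp|-|t_*^\perp|\big|\preceq\ell_{q+1}. \tag{11}$$

In particular, $|\mathcal C_j|\preceq\ell_q^{d-r}\ell_{q+1}^r=u^{-\gamma_j}$.

*Proof.* For each $i\le j$ we have $u|t_*-x_i|^{1-\beta}\succeq u^{\beta^q}$. By Lemma 2, $|t-x_i|$ is therefore within a factor two of $|t_*-x_i|$. This proves (10).

Applying Lemma 2 again gives

$$\big||t-a_i|^2-|t_*-a_i|^2\big|\preceq\ell_q\ell_{q+1}\qquad(i\le r).$$

Subtracting the case $i=1$ gives $|\langle t-t_*,a_i\rangle|\preceq\ell_q\ell_{q+1}$. The matrix with columns $a_2,\dots,a_r,t_*$ has singular values $\preceq\ell_q$, and their product is $\succeq\ell_q^r$. All of them are thus $\approx\ell_q$. This gives $|t_*^\perp|\approx\ell_q$ and the first part of (11). The second part follows from $|t^\perp|^2=|t|^2-|t^\parallel|^2$. Polar coordinates in $t^\perp$ give the volume bound.

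Finally, $\|\mu_j\|\le U$ because $\mathcal C_j$ is nonempty. If $\mu_j(t)\ge u$, then $t\in\mathcal C_j$ and $us_j(t)\le\|uk_t-\mu_j\|\le\lambda$. By (8), this contradicts (10). ∎

At the end of a round, $\mathcal C_j$ may consist of two mirror-image clusters. The next lemma, proved in the Appendix, will show that the heuristic picks the correct one often enough. Define

$$I_j(t)=\mathbb E[(f(t)-u)^+\mid\mathcal F_j],\qquad M_j=\max_{\mathcal X}I_j .$$

**Lemma 4.** Let $\nu<1$, $\max\mu_j<u$ and $t_0\in\mathcal C_j$. Suppose that $\Delta=\operatorname{dist}(t_0,X_j)$ satisfies $u\Delta^\nu\ge\lambda$. Then $I_j(t)\ge cI_j(t_0)$ for all $t\in\mathcal X$ with $|t-t_0|\le c\Delta^\beta/(u\lambda)$.

### 3.3 Rollout Attains the Limit

**Theorem 2.** For both rewards, every first point $x_1$, and every policy that is greedy after its first step,

$$g^\pi(h)\approx\epsilon\,u^{\gamma_{h-1}}.$$

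*Proof.* Only the lower bound remains. Let $m=h-1\ge1$. If $\nu\ge1$ we may assume $m\le d$, because $\mathbb EY_h$ is nondecreasing in $h$.

**Step 1: a change of measure.** Define a joint law for a location $T\in\mathcal X$ and the function $f$ by

$$\mathbb Q(dt,df)=\epsilon^{-1}(f(t)-u)^+\,dt\,\mathbb P(df).$$

Under $\mathbb Q$, the point $T$ is uniform, and its density given $\mathcal F_j$ is $p_j=I_j/\int I_j$. For $\mathcal F_j$-measurable $H\ge0$,

$$\mathbb E_{\mathbb Q}H=\epsilon^{-1}\,\mathbb E\Big[H\int_{\mathcal X}I_j\Big]\le\epsilon^{-1}\,\mathbb E[HM_j]. \tag{12}$$

Let $B_j=\mathbb E[\|\mu_{j+1}\|\mathbf 1\{\|\mu_{j+1}\|\ge U\}\mid\mathcal F_j]$. We need three estimates.

1. $\mathbb E_{\mathbb Q}\|p_j\|_\infty=\mathbb EM_j/\epsilon\preceq u^{\gamma_j}$. This is Theorem 1 for the policy that evaluates a maximizer of $I_j$ at step $j+1$.
2. $\mathbb Q(B_j>M_j/4)\le4\,\mathbb EB_j/\epsilon$ is negligible, by (12) and (2).
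3. $\mathbb Q(T\notin\mathcal C_j)$ is negligible. To see this, fix $t$ and consider the policy that evaluates $t$ at step $j+1$. If $f(t)>u$ and $t\notin\mathcal C_j$, then $\|\mu_{j+1}\|>U$ for that policy. Also $f(t)\le\|\mu_{j+1}\|$. Apply (2) and integrate over $t$.

**Step 2: the induction.** We prove that for each $1\le j\le m$, with a suitable constant exponent $A_j$,

$$\mathbb Q(T\text{ is well placed at step }j)\succeq1. \tag{13}$$

For $j=1$, this follows from estimate 3 and $\mathbb Q(|T-x_1|\ge1/4)\ge1/2$.

Assume (13) for $j$. Let $G_j\in\mathcal F_j$ be the event that the well-placed points have positive $p_j$-mass and

$$\|p_j\|_\infty\le\lambda^{A'}u^{\gamma_j},\qquad B_j\le M_j/4,\qquad\int_{\mathcal C_j}p_j\ge3/4.$$

For a large constant $A'$, the three estimates and Markov's inequality give $\mathbb Q(G_j)\succeq1$. On $G_j$, Lemma 3 applies, and its volume bound gives

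$$\|p_j\|_\infty\approx u^{\gamma_j}. \tag{14}$$

Now suppose $j<m$. We will show that, on $G_j$, the points satisfying (9) at step $j+1$ have $p_j$-mass $\succeq1$. Since $x_{j+1}$ is $\mathcal F_j$-measurable, estimate 3 then gives (13) for $j+1$.

**Step 3: the greedy point is close to $\mathcal C_j$.** Work on $G_j$, and let

$$S=\{t\in\mathcal C_j:\ s_{j+1}(t)\le\lambda/u\}.$$

This set is determined by $\mathcal F_j$. If $\|\mu_{j+1}\|<U$ and $\mu_{j+1}(t)>u$, then $t\in S$ by (3). Moreover $Y_j=0$, and evaluating a maximizer of $I_j$ would earn at least $M_j$ in expectation. Greediness therefore implies

$$\tfrac12M_j\le\mathbb E[Y_{j+1}\mid\mathcal F_j]\le B_j+\mathbb E\Big[\sup_{t\in S}(\mu_{j+1}(t)-u)^+\,\Big|\,\mathcal F_j\Big], \tag{15}$$

where an empty supremum is zero. As $B_j\le M_j/4$ and $M_j>0$, the set $S$ is nonempty. By (8) and (10), every point of $S$ is within $\delta'$ of $x_{j+1}$.

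**Step 4: continuing a round ($r<d$).** Here $a_{r+1}=x_{j+1}$. Step 3 and Lemma 3 give $|a_{r+1}|\preceq\ell_q$ and $|a_{r+1}^\perp|\ge|t_*^\perp|/2$. Thus the simplex on $a_1,\dots,a_{r+1}$ has volume $\succeq\ell_q^r$.

Consider the points $t\in\mathcal C_j$ for which $t^\perp$ makes an angle less than $\vartheta$ with the line spanned by $a_{r+1}^\perp$. The vector $t^\perp$ has at least two coordinates. By (11) and polar coordinates, these points have volume $\preceq\vartheta u^{-\gamma_j}$, uniformly in $\vartheta$. By (14), their $p_j$-mass is at most $1/4$ if $\vartheta=\lambda^{-A''}$ with $A''$ large.

The remaining points of $\mathcal C_j$ have mass at least $1/2$. Each is at distance at least $|t^\perp|\sin\vartheta\succeq\ell_q$ from the affine hull of $a_1,\dots,a_{r+1}$. Together with (10), this gives (9) at step $j+1$.

**Step 5: starting a round ($r=d$).** This case arises only for $\nu<1$. Put $v=(u-\mu_j)/s_j>0$, so that $I_j=s_j\tau(v)$. Since $|e_{j+1}(t)|\le s_j(t)$,

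$$\mu_{j+1}(t)-u\le s_j(t)\big(|z_{j+1}|-v(t)\big).$$

The set $S$ has diameter at most $2\delta'$. By (10) and Lemma 1, $s_j$ varies on $S$ by at most a constant factor. Hence (15) gives

$$\tfrac14M_j\le2\,\sup_Ss_j\cdot\tau\big(\inf_Sv\big)\le C\sup_SI_j.$$

Choose $t_0\in S$ with $I_j(t_0)\ge cM_j$. By Lemma 4, (10) and (14), we have $p_j\succeq u^{\gamma_j}=\ell_{q+1}^{-d}$ within distance $\eta=\lambda^{-A''}\ell_{q+1}$ of $t_0$, for $A''$ large. The set

$$\{t\in\mathcal X:\ \eta/2\le|t-t_0|\le\eta\}$$

has volume at least $c\eta^d$, so it has mass $\succeq1$. Its points are at distance between $\eta/4$ and $2\eta$ from $x_{j+1}$, and at distance $\succeq\ell_q$ from $X_j$. They satisfy (9) for the first step of round $q+1$. This completes the induction.

**Step 6: collecting the reward.** On $G_m$, the first inequality of (15) holds with $j=m$. By (12) and (14),

$$\mathbb EY_{m+1}\ge\tfrac12\,\mathbb E[M_m\mathbf 1_{G_m}]=\tfrac{\epsilon}{2}\,\mathbb E_{\mathbb Q}\big[\|p_m\|_\infty\mathbf 1_{G_m}\big]\succeq\epsilon\,u^{\gamma_m}.\qquad∎$$

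For the EI reward, this gain comes entirely from adaptivity. Any $h$ points fixed in advance give $\mathbb EY_h^{\rm EI}\le h\epsilon$. A batch approximation of the profit therefore misses the whole factor $u^{\gamma_{h-1}}$.

## 4 Choosing the Rolling Horizon

By Jensen's inequality, no horizon earns more than the value of perfect information,

$$V=\mathbb E\big(\max_{\mathcal X}f-u\big)^+.$$

We use Pickands' theorem for fields (Piterbarg, 1996, Theorem 7.1). Suppose a continuous, centered, stationary Gaussian field has unit variance and correlation less than one away from the origin. If the correlation is $1-c|x|^a(1+o(1))$ near the origin, with $0<a\le2$, then

$$\mathbb P\big(\max_{\mathcal X}f>u\big)\sim Cu^{2d/a}\,\mathbb P(Z>u).$$

**Theorem 3.** Write $h-1=qd+r$ with $0\le r<d$. Let $g(h)$ be either the rollout profit or the optimal profit $\sup_\pi g^\pi(h)$. Then

$$\frac{g(h)}{V}=u^{-\kappa(h)+o(1)},\qquad\kappa(h)=\beta^q\Big(\frac{d}{1-\beta}-r\Big).$$

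(a) If $\nu\ge1$, then $\kappa(h)=(d+1-h)^+$. Horizon $d+1$ is necessary and sufficient for $\kappa(h)=0$.

(b) If $\nu<1$, then $\kappa(h)>0$ for every $h$. As $\eta\to0$, the least horizon with $\kappa(h)\le\eta$ is

$$\frac{d\,\log(1/\eta)}{\log(1/(1-\nu))}+O(1).$$

(c) If $\nu>1$, then $\sup_\pi g^\pi(d+1)\ge cV$.

*Proof.* For $\nu\ne1$, the Matérn kernel has $a=2(1-\beta)$. Integrating Pickands' asymptotics over the level gives $V\asymp\epsilon u^{d/(1-\beta)}$.

For $\nu=1$ and any $a<2$, we have $k(x)\ge\exp(-C|x|^a)$ on $|x|\le\sqrt d$. Slepian's inequality then gives $V\le\epsilon u^{d+o(1)}$. Theorem 2 with $h=d+1$ gives the matching lower bound.

Since $d/(1-\beta)-\gamma_{h-1}=\kappa(h)$, the formula follows from Theorems 1 and 2. Parts (a) and (b) follow from the formula.

For (c), fix affinely independent points $x_1,\dots,x_d$ and a closed ball $B\subset\mathcal X$ disjoint from their affine hull. The map $\mathbf k(t)=(k(t-x_i))_{i\le d}$ is injective on $B$ with nonvanishing Jacobian. This holds because $k$ has a negative radial derivative, and the $d$ distances are smooth coordinates on each side of the hull.

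Evaluate $x_1,\dots,x_d$. If the observed vector equals $u\mathbf k(t)$ for some $t\in B$, evaluate $t$ next. Given $f(t)=v$, the observed vector is Gaussian with mean $v\mathbf k(t)$ and a covariance that is uniformly nondegenerate on $B$. Its density at $u\mathbf k(t)$ is thus at least $c$ for $v\in[u,u+1]$. A change of variables gives

$$\mathbb EY_{d+1}\ge c\int_Bu^d\,|\det\nabla\mathbf k(t)|\,dt\int_u^{u+1}(v-u)e^{-v^2/2}\,dv\ge c'\epsilon u^d.\qquad∎$$

The table lists the exponent $\gamma_{h-1}$ in dimension $d=2$.

| $h$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | perfect information |
|---|---|---|---|---|---|---|---|---|
| $\nu\ge1$ | 0 | 1 | 2 | 2 | 2 | 2 | 2 | 2 |
| $\nu=1/2$ | 0 | 1 | 2 | 2.5 | 3 | 3.25 | 3.5 | 4 |

## 5 Case Study

By Theorem 2, the greedy heuristic collects the optimal exponent once it works inside the region. Lookahead is needed to see that the region is worth entering. We now show that the horizon controls this decision.

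### 5.1 Setting

Fix a budget of $N$ evaluations and a number $\xi>0$. Add $N$ isolated designs to $\mathcal X$. Their values are unit-variance normals, independent of each other and of $f$. Their common mean is chosen so that each has expected improvement $\epsilon'=\epsilon u^\xi$.

We use the EI reward and a greedy base heuristic on the enlarged design space. Let $\tilde Q_h(x)$ be the rollout acquisition function with horizon $h\le N$. Horizons are truncated at the remaining budget.

### 5.2 Guarantees

**Theorem 4.** The following hold for large $u$.

(a) If $\gamma_{h-1}<\xi$, then $\tilde Q_h$ ranks every isolated design above every point of $\mathcal X$.

(b) If $\gamma_{h-1}>\xi$, then $\tilde Q_h$ ranks every point of $\mathcal X$ above every isolated design.

(c) If $\gamma_{h-1}<\xi<\gamma_{N-1}$, then rollout with any stagewise horizons not exceeding $h$ earns at most $(N+1)\epsilon u^\xi$ over the whole budget. Starting in $\mathcal X$ and continuing greedily earns $\succeq\epsilon u^{\gamma_{N-1}}$.

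*Proof.* Let $w_h=1+\alpha+\dots+\alpha^{h-1}$. Let $\Gamma_h=\sup_\pi\mathbb EY_h\preceq\epsilon u^{\gamma_{h-1}}$ refer to $\mathcal X$ alone. Each evaluation of an isolated design earns at most $\epsilon'$ in expectation. Up to $h$ evaluations in $\mathcal X$ together earn at most $\Gamma_h$, even conditionally on the isolated values.

After starting at an isolated design, the heuristic stays among these designs until one exceeds $u$, because $\epsilon'>2\epsilon$. Such an exceedance has negligible probability. Thus $\tilde Q_h=(w_h+o(1))\epsilon'$ at isolated designs. On $\mathcal X$ we have $\tilde Q_h\le(w_h-1)\epsilon'+\Gamma_h$. This proves (a).

For (b), start in $\mathcal X$. Modify the heuristic so that, from the first time it would leave $\mathcal X$, it continues greedily within $\mathcal X$. The proof of Theorem 2 applies to this modified policy, and we take $m$ and $G_m$ from that proof.

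On $G_m$ no observation exceeds $u$. There, the two policies agree through step $m+1$ unless $M_j\le2\epsilon'$ for some $1\le j\le m$. If $T\in\mathcal C_1$, then (3) gives $y_1\ge uk(x_1-T)-\lambda\ge cu$. By (12),

$$\mathbb Q(M_j\le2\epsilon')\le\mathbb Q(T\notin\mathcal C_1)+2u^\xi\,\mathbb P(y_1\ge cu),$$

which is negligible. We may therefore remove these events from $G_m$ in Step 6. This gives $\tilde Q_h\succeq\epsilon u^{\gamma_{h-1}}$ on $\mathcal X$ and proves (b).

For (c), part (a) applies at every stage until an isolated design exceeds $u$. The total reward is therefore at most $N\epsilon'$ plus a negligible multiple of $\Gamma_N$. The second claim is the bound just proved, with horizon $N$. ∎

For Matérn 5/2 with $N=d+1$, for example, take $\xi$ slightly above $d-1$. Every schedule with horizons at most $d$ then loses a factor of nearly $u$. For $\nu<1$, every fixed bound on the horizon loses a power of $u$ for suitable $N$ and $\xi$.

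## 6 Literature Review

### 6.1 Non-myopic Optimization

Ginsbourger and Le Riche (2010) exhibited the suboptimality of EI under a finite budget. Lam et al. (2016) brought rollout (Bertsekas et al., 1997) to BO. Wu and Frazier (2019) and Lee et al. (2020) reduced its cost, and Jiang et al. (2020) replaced the adaptive future by a batch. Yue and Al Kontar (2020) proved a rollout improvement property and introduced the profit function studied here.

Several results compare horizons in other settings. Frazier et al. (2009) bound the suboptimality of KG for finitely many alternatives. Frazier and Powell (2010) study the non-concavity of the value of information. Garnett et al. (2012) construct active search problems in which longer lookahead is arbitrarily better. Vu et al. (2026) use a two-step lower bound to certify that EI stops too early. Theorems 1 and 2 differ from these in giving matching bounds at every horizon for a standard prior on a continuous domain.

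### 6.2 High Excursions of Gaussian Fields

Pickands (1969) and Piterbarg (1996) describe the maximum of a fully observed field. Adler et al. (2012) show that a fixed grid needs order $u^d$ points to capture the excursions of a smooth field. Li and Liu (2015) reduce this to a constant number of points in simulation, where the algorithm draws the location of the excursion and therefore knows it. An optimizer has to find that location, and our exponents measure how quickly it can.

The measure $\mathbb Q$ is the change of measure of the last two papers, with the weight $(f-u)^+$ in place of an indicator. Reducing a Gaussian tail to a volume on a sphere is in the spirit of Hotelling (1939). Confidence sets defined by a Hilbert space ball, and the bump function argument for Lemma 1(b), are standard.

## Conclusion

In an unexplored Matérn region, each of the first $d$ lookahead steps multiplies the profit by about $u$. Later steps add nothing to the exponent when $\nu\ge1$. When $\nu<1$, their contribution to the exponent shrinks by a factor $1-\nu$ every $d$ steps.

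These results assume a high incumbent, a fixed horizon, exact observations and a correctly specified model. We have not determined the logarithmic factors in Theorem 2, nor the profit function of a region that already contains data. Trilateration also relies on the shape of the kernel, and it remains open how much of the exponent survives mis-specification.

## Appendix

### A Proof of Lemma 1

(a) We have $\rho^2=2(1-k)$. Its derivative is a positive multiple of $R^\nu K_{\nu-1}(R/\theta)$. On $(0,\sqrt d]$, this is of order $R^{2\nu-1}$ for $\nu<1$, of order $R(1+|\log R|)$ for $\nu=1$, and of order $R$ for $\nu>1$. Integrate, and use $\rho'=(\rho^2)'/(2\rho)$.

(b) Sobolev scaling gives

$$\|\chi((\cdot-t)/R)\|\le CR^{-\nu}\|\chi\|\qquad(0<R\le2\sqrt d). \tag{16}$$

Take a smooth $\chi$ supported in the open unit ball with $\chi(0)=1$. Then $\psi=\chi((\cdot-t)/\Delta)$ vanishes on $X_j$, so

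$$1=\langle\psi,k_t-P_jk_t\rangle\le C\Delta^{-\nu}s_j(t).$$

For the upper bound, $s_j(t)\le\|k_t-k_{x_*}\|$, where $x_*$ is a nearest point of $X_j$.

(c) For $\nu<1$, we can write $k(x)=F_1(|x|^2)+|x|^{2\nu}F_2(|x|^2)$ with $F_1,F_2$ entire. On bounded sets, the derivatives of $k$ of order $n\ge1$ are therefore $O(|x|^{2\nu-n})$.

Use a smooth dyadic partition of unity to split $(\partial_lk)(t-\cdot)$ into pieces $w_R$ supported on $R/2\le|x-t|\le2R$. Each $w_R$ is $R^{2\nu-1}$ times a dilate of a function with fixed support and uniformly bounded derivatives. By (16), $\|w_R\|\le CR^{-\beta}$.

Let $w$ be the sum of these pieces over dyadic $R\in[\Delta/2,2\sqrt d]$. Then $\|w\|\le C\Delta^{-\beta}$, and $w$ agrees with $(\partial_lk)(t-\cdot)$ on $X_j$. For $\psi=\sum_ic_ik_{x_i}$, we get

$$\partial_l\psi(t)=\sum_ic_iw(x_i)=\langle\psi,w\rangle.$$

This proves the bound on $\nabla\psi$.

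Next, differentiate $s_j^2=1-\sum_{i\le j}e_i^2$. With $p=P_jk_t$ held fixed as a function,

$$s_j(t)\nabla s_j(t)=-\nabla p(t). \tag{17}$$

Write $p=k_{x_*}+P_j(k_t-k_{x_*})$. The second term has norm at most $C\Delta^\nu$, so both terms have gradient $O(\Delta^{2\nu-1})$ at $t$. Divide by $s_j(t)\ge c\Delta^\nu$. ∎

### B Proof of Lemma 4

The stated radius is at most $\Delta/2$. Within it, $s:=s_j(t)\asymp\Delta^\nu$ by Lemma 1. Put $v=(u-\mu_j(t))/s>0$ and $p=P_jk_t$. Define

$$W(t):=\|\mu_j\|^2+v^2-u^2=\|\mu_j-up\|^2+(v-us)^2.$$

The second expression follows from $\langle\mu_j,p\rangle=u-sv$ and $\|p\|^2=1-s^2$. The least squared norm of an interpolant with value at least $u$ at $t$ is $\|\mu_j\|^2+v^2$. Since $t_0\in\mathcal C_j$, we have $W(t_0)\le\lambda^2$.

By (17),

$$\nabla W=2v\nabla v=-\frac{2v}{s}\Big[\nabla(\mu_j-up)(t)+(v-us)\nabla s\Big].$$

Wherever $W\le\lambda^2+1$, Lemma 1(c) bounds the bracket by $C\lambda\Delta^{-\beta}$. At such points we also have $v/s\le u+2\lambda/s\le Cu$. Hence $|\nabla W|\le Cu\lambda\Delta^{-\beta}$ there.

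Along a segment in $\mathcal X$ that starts at $t_0$ and has length at most $c\Delta^\beta/(u\lambda)$, the function $W$ therefore cannot reach $W(t_0)+1$. Thus $v(t)^2\le v(t_0)^2+1$. The claim follows from $I_j=s\,\tau(v)$ and $\tau(v)\asymp e^{-v^2/2}/(1+v^2)$. ∎

## References

- Adler, R. J., Blanchet, J. H., and Liu, J. (2012). Efficient Monte Carlo for high excursions of Gaussian random fields. *Annals of Applied Probability* 22, 1167–1214.
- Bertsekas, D. P., Tsitsiklis, J. N., and Wu, C. (1997). Rollout algorithms for combinatorial optimization. *Journal of Heuristics* 3.
- Frazier, P. I., and Powell, W. B. (2010). Paradoxes in learning and the marginal value of information. *Decision Analysis* 7.
- Frazier, P. I., Powell, W. B., and Dayanik, S. (2009). The knowledge-gradient policy for correlated normal beliefs. *INFORMS Journal on Computing* 21, 599–613.
- Garnett, R., Krishnamurthy, Y., Xiong, X., Schneider, J., and Mann, R. (2012). Bayesian optimal active search and surveying. *ICML*.
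- Ginsbourger, D., and Le Riche, R. (2010). Towards Gaussian process-based optimization with finite time horizon. *mODa 9*.
- Hotelling, H. (1939). Tubes and spheres in $n$-spaces, and a class of statistical problems. *American Journal of Mathematics* 61.
- Jiang, S., Chai, H., González, J., and Garnett, R. (2020). BINOCULARS for efficient, nonmyopic sequential experimental design. *ICML*.
- Lam, R., Willcox, K., and Wolpert, D. H. (2016). Bayesian optimization with a finite budget: an approximate dynamic programming approach. *NeurIPS*.
- Lee, E. H., Eriksson, D., Cheng, B., McCourt, M., and Bindel, D. (2020). Efficient rollout strategies for Bayesian optimization. arXiv:2002.10539.
- Li, X., and Liu, J. (2015). Rare-event simulation and efficient discretization for the supremum of Gaussian random fields. *Advances in Applied Probability* 47, 787–816.
- Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. *Transactions of the AMS* 145.
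- Piterbarg, V. I. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields*. AMS.
- Vu, L., Choi, J. B., Ravindran, B., and Fu, Z. (2026). Cost-aware stopping for freeze–thaw Bayesian optimization: when does one-step lookahead suffice? arXiv:2610.42085.
- Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.
- Wu, J., and Frazier, P. I. (2019). Practical two-step lookahead Bayesian optimization. *NeurIPS*.
- Yue, X., and Al Kontar, R. (2020). Why non-myopic Bayesian optimization is promising and how far should we look-ahead? A study via rollout. *AISTATS*. arXiv:1911.01004.
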